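# Sharp Thresholds for Online Learning Without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the learner sees the forecasts of $N$ experts but never an outcome or a loss. An adversary controls the outcomes and may change every expert's accuracy in every round. We give a condition, *dispute calibration*, under which the regret to the best expert stays bounded for all time, and we prove two sharp thresholds.

First, suppose only that whenever two experts disagree, the majority vote is wrong with probability at most $\eta$. The regret is $O(\ln N)$ if $\eta<(5-\sqrt{17})/4$. Above this value, every learner can be forced to have linear regret. Second, suppose the experts err independently and each is right with probability at least $(1+\gamma)/2$. Then the regret passes from linear to bounded at $\gamma=(1+o(1))\ln^2N/(2\pi N)$, far below the level $N^{-1/2}$ that majority voting needs.

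## 1 Introduction

In each round $t=1,2,\dots$, each of $N$ experts issues a forecast $p_i(t)$ of a binary outcome $y_t\in\{-1,+1\}$ and incurs a loss $\ell_{i,t}=\ell(p_i(t),y_t)$. A learner reads the forecasts and follows one expert $a(t)$. Its regret is
$$R_T=\sum_{t=1}^T\ell_{a(t),t}-\min_i\sum_{t=1}^T\ell_{i,t}.$$
If each outcome is revealed after its round, the worst-case regret has order $\sqrt{T\ln N}$ (Cesa-Bianchi and Lugosi, 2006).

Liu and Helmbold (2020) asked what can be done when outcomes are never revealed. They score the experts against a consensus answer, modelled as the truth flipped at a constant rate $\eta<1/2$, and obtain regret $O(\sqrt{T\ln N}/(1-2\eta))$. When the rate varies with time, their bound contains a term exceeding four times the best expert's loss, so it is generally linear in $T$. They leave open how to handle subtler relations between consensus and truth, and whether a consensus label is needed at all.

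A constant, independent flip rate is hard to justify. The consensus is computed from the forecasts, so its errors depend on them. Accuracies also change in the intended applications:

- Crowdsourcing: items differ in difficulty, and workers tire.
- Long-term forecasting: different questions suit different forecasters.
- Automated judging: related models share errors, in patterns that depend on the topic.

We ask how good a crowd must be for a learner without feedback to match its best member, when nothing stays constant over time.

**Contributions and Outline:** Section 2 gives a mechanism and a sufficient condition under which its regret is bounded uniformly in $T$, with high probability (Theorem 1). The mechanism estimates no error rate and needs no gap between experts.

Section 3 applies it to the majority vote, with no independence assumption. The largest tolerable error rate is exactly $(5-\sqrt{17})/4\approx0.219$, and no learner tolerates more (Theorem 2).

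Section 4 drops the assumption of an accurate consensus. For independent experts that are each right with probability at least $(1+\gamma)/2$, Theorem 3 and Proposition 1 give the following picture. Here $\gamma_N=\ln^2N/(2\pi N)$, $m=1/(N\gamma^2)$, $\rho>0$ is fixed, and $N$ is large.

| Guaranteed advantage $\gamma$ | Minimax regret as $T\to\infty$ |
|---|---|
| $\gamma\le(1-\rho)\gamma_N$ | linear in $T$ |
| $(1+\rho)\gamma_N\le\gamma\ll N^{-1/2}$ | bounded, between $e^{\Omega(m)}$ and $e^{O(m\ln^4m)}\ln N$ |
| $\gamma=A/\sqrt N$ for any fixed $A>0$ | $\Theta(\ln N)$ |

These bounds do not contradict the classical $\sqrt{T\ln N}$ lower bound, whose experts know nothing about the outcome. Proofs are in the Appendix.

**Related work:** Learning from independent voters without labels goes back to Dawid and Skene (1979). Bonald and Combes (2016) obtain finite regret against the optimal aggregation rule when accuracies are fixed. Mazzetto et al. (2025) estimate drifting accuracies, with an error that grows with the drift. Our bounds do not depend on the drift.

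With noisy labels supplied from outside, Resler and Mansour (2019) treat constant or randomly drawn noise rates. Ben-David et al. (2009) and Wu et al. (2023) allow adversarial rates and obtain bounds independent of $T$, but they assume a perfect expert. Lattimore (2022) and Chen and Rakhlin (2025) relate regret under general partial feedback to variational quantities, which they do not evaluate for the present problem.

Our selection rule draws two experts and lets a comparison decide between them. This idea is due to Bhaskara et al. (2023), and Di Gregorio et al. (2026) extend it to noisy comparisons. Neu and Zhivotovskiy (2020) obtain a similar gain from abstention. All three papers observe the true losses after every round. Our new step is to spend the gain on the unknown bias of peer scores, which removes the need for feedback. The linear correction inside those scores follows Natarajan et al. (2013) and Liu and Helmbold (2020).

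Section 4 solves a multi-affine version of the problem of approximating the sign function; see Eremenko and Yuditskii (2007) for one variable. We use the hyperbolic cosine window of van der Maas (1954), and moment matching in the manner of Lepski et al. (1999).

## 2 Peer Arbitration Framework and Main Upper Bound

We describe the model, define dispute calibration, and show that it yields bounded regret.

### 2.1 Preliminaries

**Prediction model.** Round $t$ proceeds as follows.

- Nature, knowing the whole past, chooses $y_t$ and a joint distribution for the forecasts. It may randomize, and both choices stay hidden.
- The forecasts are drawn and shown to the learner.
- The learner selects $a(t)$. Nothing more is revealed.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past and on nature's current choices, and we drop the index $t$ when it is clear. Throughout, $N\ge2$. *Binary votes* means $p_i\in\{\pm1\}$ with the 0-1 loss. In that case the *edge* of expert $i$ is $z_{i,t}=\mathbb E_t[y_tp_i(t)]$.

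**Losses.** Losses lie in $[0,1]$. Since $y$ is binary, we can write $\ell(p_i,y)=c_i-yg_i$, where $c_i$ and $g_i$ are functions of $p_i$. The size of the dispute between $i$ and $j$ is $d_{ij}=|g_i-g_j|\le1$. We assume that, for some $\kappa\in(0,1]$, always
$$|c_i-c_j|\le(1-\kappa)\,d_{ij}.\tag{1}$$

The 0-1 and absolute losses satisfy (1) with $\kappa=1$. Every proper loss, including the square loss, satisfies (1) when the forecast probabilities lie in $[\kappa/2,1-\kappa/2]$. Indeed, properness gives
$$(2p_j-1)(g_i-g_j)\le c_i-c_j\le(2p_i-1)(g_i-g_j).$$

### 2.2 Dispute calibration

An *arbiter* computes two numbers for each unordered pair $\{i,j\}$ from the current observations. The *verdict* $v_{ij}\in\{\pm1\}$ is used to choose between the two experts. The *surrogate outcome* $s_{ij}\in[-B,B]$, where $B\ge1$, is used to score them.

**Definition 1.** An arbiter is *$(\theta,\epsilon,B)$-dispute calibrated* if, in every round and for every pair, on the event $p_i\ne p_j$,
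$$\mathbb E_t[\,y\,v_{ij}\mid p_i,p_j]\ge\theta,\qquad\bigl|\mathbb E_t[\,y\,s_{ij}\mid p_i,p_j]-1\bigr|\le\epsilon.$$
Its *margin* is $\Delta=\kappa\theta/2-\epsilon$.

The definition conditions on only two forecasts at a time. An imperfect arbiter computed from the forecasts themselves can therefore satisfy it.

### 2.3 Dispute calibration is sufficient

**Mechanism 1.** Set $\lambda=\Delta/(80B^2)$ and start with uniform weights $w$. In each round:

1. Draw $I,J$ independently from $w$. Follow $J$ if $v_{IJ}(g_J-g_I)>0$, and otherwise follow $I$.
2. Compute $d_i=\sum_jw_jd_{ij}$, $\bar d=\sum_iw_id_i$, and the peer scores
$$\phi_i=\sum_jw_j\bigl[(c_j-c_i)-s_{ij}(g_j-g_i)\bigr]+\Bigl(\epsilon+\frac\Delta3\Bigr)d_i-\Bigl(\epsilon+\frac{2\Delta}3\Bigr)\bar d.$$
3. Multiply each $w_i$ by $e^{\lambda\phi_i}$ and normalize.

The sum in $\phi_i$ estimates how much expert $i$ gains on the weighted crowd. Its bias is unknown but at most $\epsilon d_i$, so the second term rewards dissent by enough to cover it. Averaged over $w$, covering the bias costs $\epsilon\bar d$. Step 1 improves on the weighted crowd by $(\kappa\theta/2)\bar d$ in expectation. The difference $\Delta\bar d$ absorbs all variance terms, since these are also proportional to the amount of disagreement.

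**Theorem 1.** *If the arbiter is $(\theta,\epsilon,B)$-dispute calibrated with margin $\Delta>0$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$, Mechanism 1 satisfies*
$$\sup_{T\ge1}R_T\le\frac{80B^2}{\Delta}\ln\frac{N^2}{\delta}.$$

## 3 Application to a Consensus with Heterogeneous Error Rates

### 3.1 A peer score and its regret

Let $\hat y\in\{\pm1\}$ be a reference answer available with the forecasts. Say that it has *dispute error* in $[\eta_0,\eta]$, where $\eta<1/2$, if
$$\eta_0\le\mathbb P_t(\hat y\ne y\mid p_i,p_j)\le\eta\qquad\text{whenever }p_i\ne p_j.$$
Within this interval, the rate may depend on the round, the history, the outcome and the pair. The choice $v_{ij}=\hat y$, $s_{ij}=\hat y/(1-\eta-\eta_0)$ is dispute calibrated with
$$\theta=1-2\eta,\qquad\epsilon=\frac{\eta-\eta_0}{1-\eta-\eta_0},\qquad B=\frac1{1-\eta-\eta_0}.\tag{2}$$
Substituting into Theorem 1 gives two bounds that hold for all $T$:

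- For a known constant rate $\eta_0=\eta<1/2$, the regret is at most $160\ln(N^2/\delta)/(\kappa(1-2\eta)^3)$.
- For arbitrary rates in $[0,\kappa/5]$, it is at most $2500\ln(N^2/\delta)/\kappa$.

The second bound needs some restriction like (1). Take the square loss, two experts who always forecast probabilities $0$ and $\eta$, and an external reference that equals $+1$ with probability $\eta$. The worlds $y\equiv-1$ and $y=\hat y$ look identical, but they favor opposite experts by $\eta^2$ per round.

### 3.2 The exact tolerable error rate

Let $\eta^*=(5-\sqrt{17})/4$.

**Theorem 2.** *Consider binary votes and a reference answer with dispute error in $[0,\eta]$.*

*(a) If $\eta<\eta^*$, then with probability at least $1-\delta$, Mechanism 1 has*
$$\sup_TR_T\le\frac{80}{\eta^*-\eta}\ln\frac{N^2}\delta.$$

*(b) If $\eta>\eta^*$, there is $c_\eta>0$ with the following property. For every large $N$ divisible by 4, every learner and every $T$, nature can force $\mathbb ER_T\ge c_\eta T/N$. This holds when the reference answer is the majority vote of the $N$ experts.*

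The mechanism in (a) takes $O(N)$ time per round. Its assumption holds for weak experts with unknown, changing dependence, as follows.

**Corollary 1.** *Consider binary votes. Suppose that in each round there are sets $\mathcal N_i\ni i$ of size at most $k$ such that, under $\mathbb P_t$ and for all $i,j$, the pair $(p_i,p_j)$ is independent of the votes outside $\mathcal N_i\cup\mathcal N_j$. Suppose also that $\sum_iz_{i,t}\ge2\sqrt{kN}+4k$. Then the majority vote has dispute error at most $1/5$. Hence $\sup_TR_T=O(\ln(N/\delta))$ with probability at least $1-\delta$.*

The learner needs to know neither $k$ nor the sets, and individual edges may be negative.

## 4 Learning without an Accurate Consensus

### 4.1 The threshold for independent experts

A *$\gamma$-crowd* casts binary votes that are independent under $\mathbb P_t$, with all edges in $[\gamma,1]$. Nature chooses the edges anew in every round. The learner knows $\gamma$.

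When $\gamma\ll N^{-1/2}$, there can be rounds in which no function of the votes predicts a uniformly random outcome with probability above $1/2+o(1)$. There can also be rounds in which some experts are perfect. The learner is not told which rounds are which.

**Theorem 3.** *Let $\gamma_N=\ln^2N/(2\pi N)$ and $m=1/(N\gamma^2)$. There is a universal constant $C$ such that the following hold for every $\rho\in(0,1)$ and all $N\ge N_0(\rho)$.*

*(a) If $\gamma\le(1-\rho)\gamma_N$, there is $c=c(N,\rho)>0$ such that, for every learner and every $T$, some $\gamma$-crowd forces $\mathbb ER_T\ge cT$.*

*(b) If $\gamma\ge(1+\rho)\gamma_N$, there is an arbiter with which Mechanism 1 satisfies, on every $\gamma$-crowd and with probability at least $1-\delta$,*
$$\sup_TR_T\le\exp\bigl(C(1+m)\ln^4(2+m)\bigr)\ln\frac N\delta.$$

*(c) If $\gamma\ge1/N$ and $m\ge C$, there is a horizon $T$ at which every learner has $\mathbb ER_T\ge e^{m/C}$ on some $\gamma$-crowd.*

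The bound in (b) is enormous near the threshold, and (c) shows that this is unavoidable. When $m$ is constant, the bound is $O(\ln N)$. That order is optimal even with feedback.

**Proposition 1.** *Fix $A>0$ and let $\gamma=A/\sqrt N$. For large $N$ and $T\ge\log_2N$, every learner has $\mathbb ER_T\ge c_A\ln N$ on some $\gamma$-crowd, where $c_A>0$. This holds even if each outcome is revealed after its round.*

### 4.2 Approximating the outcome in expectation

Call a real polynomial $F$ in $n$ variables *multi-affine* if it has degree at most one in each variable, and *odd* if $F(-z)=-F(z)$. If such an $F$ is applied to $n$ independent votes with edge vector $z$, its mean is $F(yz)=yF(z)$. A good surrogate outcome is therefore an odd multi-affine polynomial that is close to 1 on the whole cube $[\gamma,1]^n$.

Near the threshold, the majority verdict has edge $n^{-1/2}$ up to logarithmic factors. This is the accuracy that $F$ must reach. The next two lemmas determine when it can.

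**Lemma 1.** *Fix $\rho>0$. For large $n$ and $\gamma\ge(1+\rho)\gamma_n$, there is an odd multi-affine $F$ with $|F-1|\le n^{-1/2}$ on $[\gamma,1]^n$ and $|F|\le4^n$ on $\{\pm1\}^n$.*

**Lemma 2.** *Fix $\rho\in(0,1)$. For large $n$ and $\gamma=(1-\rho)\gamma_n$, no odd multi-affine $F$ satisfies both $|F|\le1$ on $[\gamma,1]^n$ and $|F(u,\dots,u)-1|\le3u\sqrt n$ for all $u\in[\gamma,1]$.*

Lemma 1 and Theorem 1 give part (b) of Theorem 3. For part (a), linear programming duality turns Lemma 2 into two crowds that look identical but have different best experts.

## 5 Concluding remarks

A learner can match the best expert forever, up to an additive constant, without any feedback. It suffices that the gain from arbitrating disagreements exceeds the bias of the peer scores. In both models studied here, the mechanism based on this condition reaches the exact limit of learnability.

Several questions remain. We have not determined the regret at $\eta=\eta^*$ or inside the window $(1\pm o(1))\gamma_N$. The exponents in Theorem 3(b) and (c) differ by a factor $\ln^4m$. Our thresholds concern binary votes, and we do not model strategic experts.

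## References

- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
- S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
- A. Eremenko and P. Yuditskii. Uniform approximation of sgn(x) by polynomials and entire functions. *J. Anal. Math.*, 2007.
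- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Y. Liu and D. P. Helmbold. Online learning using only peer prediction. AISTATS, 2020 (arXiv, 2019).
- A. Mazzetto, R. Esfandiarpoor, A. Singirikonda, E. Upfal and S. Bach. An adaptive method for weak supervision with drifting data. AISTATS, 2025.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. NeurIPS, 2013.
- G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. COLT, 2020.
- A. Resler and Y. Mansour. Adversarial online learning with noise. ICML, 2019.
- G. J. van der Maas. A simplified calculation for Dolph-Tchebycheff arrays. *J. Appl. Phys.*, 1954.
- C. Wu, A. Grama and W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698, 2023.

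## Appendix

### Summary of key notations

| Symbol | Meaning |
|---|---|
| $d_{ij},\ d_i,\ \bar d$ | dispute size and its weighted averages |
| $v_{ij},\ s_{ij}$ | verdict and surrogate outcome |
| $\Delta$ | margin $\kappa\theta/2-\epsilon$ |
| $P_z$ | law of independent signs with mean vector $z$ |
| $O_z$ | the signed measure $P_z-P_{-z}$ |
| $\mathbf 1$ | the all-ones vector |

In dimension $n$, we have $\mathrm{KL}(P_{u\mathbf 1}\|P_0)\le nu^2$. Pinsker's inequality therefore gives
$$\|O_{u\mathbf 1}\|_1\le3u\sqrt n\qquad(0\le u\le1).\tag{3}$$

### Proof for Theorem 1

Let $r_i=\ell_{a(t),t}-\ell_{i,t}$ and $h_{ji}=(c_j-c_i)-s_{ij}(g_j-g_i)$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

**Step 1: the cumulative scores are bounded.** We have $|h_{ji}|\le2Bd_{ij}$ and $\epsilon+\Delta\le1/2$, so
$$|\phi_i|\le\tfrac B2(5d_i+\bar d)\le3B.\tag{4}$$
Hence $\sum_iw_i\phi_i^2\le9B^2\bar d$. Since $h_{ji}=-h_{ij}$, we also have $\sum_iw_i\phi_i=-\Delta\bar d/3$. Therefore
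$$\sum_iw_ie^{\lambda\phi_i}\le1+\lambda\bar d\,(9\lambda B^2-\Delta/3)\le1.$$
Thus $\frac1N\sum_i\exp(\lambda\sum_{t\le T}\phi_{i,t})$ never increases. It starts at 1, so $\sum_{t\le T}\phi_{i,t}\le(\ln N)/\lambda$ for all $i$ and $T$.

**Step 2: the scores dominate the expected regret.** By (1), $\kappa d_{jk}\le|\ell_j-\ell_k|\le2d_{jk}$, and the expert with the larger $yg$ has the smaller loss. A correct verdict therefore selects the better of the two drawn experts, and a wrong verdict selects the worse. On drawing $(j,k)$, the learner loses
$$\tfrac12(\ell_j+\ell_k)-\tfrac12\,y\,v_{jk}\,|\ell_j-\ell_k|.$$
The draws are independent of the current forecasts. Conditioning each term on $(p_j,p_k)$ gives
$$\mathbb E_tr_i\le\mathbb E_t\Bigl[\sum_jw_j(\ell_j-\ell_i)-\frac{\kappa\theta}2\bar d\Bigr].$$
Next, $\ell_j-\ell_i-h_{ji}=(s_{ij}-y)(g_j-g_i)$ has mean at most $\epsilon d_{ij}$ given $(p_i,p_j)$. Since $\kappa\theta/2=\epsilon+\Delta$, the variable $X_i=r_i-\phi_i$ satisfies
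$$\mathbb E_tX_i\le-\tfrac\Delta3\,\mathbb E_t[d_i+\bar d].$$

**Step 3: concentration.** We have $|r_i|\le\min(1,\,2d_{Ii}+2d_{Ji})$. With (4), this gives $|X_i|\le4B$ and $\mathbb E_t|X_i|\le\frac{13}2B\,\mathbb E_t[d_i+\bar d]$. Hence
$$\mathbb E_te^{\lambda X_i}\le1+\lambda(26\lambda B^2-\Delta/3)\,\mathbb E_t[d_i+\bar d]\le1.$$
So $\exp(\lambda\sum_{t\le T}X_{i,t})$ is a nonnegative supermartingale. By Ville's maximal inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{t\le T}X_{i,t}\le\frac{\ln(N/\delta)}\lambda\qquad\text{for all }i\text{ and }T.$$
Adding the bound from Step 1 proves the theorem. ∎

### Proof for Theorem 2

Use (2) with $\eta_0=0$ and $\kappa=1$. Then $\epsilon=\eta/(1-\eta)$ and
$$\Delta=\tfrac12-\eta-\epsilon=\frac{(\eta^*-\eta)\bigl((5+\sqrt{17})/4-\eta\bigr)}{1-\eta}.$$
For $\eta<\eta^*$, we have $\Delta\ge2(\eta^*-\eta)$ and $B^2\le2$. This proves (a).

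For (b), we may assume $\eta^*<\eta\le1/4$, because lowering $\eta$ only restricts nature. Then $\Delta<0$.

**Step 1: the worlds.** Let $N=4n$. Call experts $1,\dots,n$ *core* experts and the other $3n$ *fillers*. An expert *dissents* if it votes against $\hat y$. Put $\beta=2\eta(1-1/n)$.

There is one world for each core expert $i$. Its rounds are i.i.d., with $y$ uniform. Independently of $y$, the set of core dissenters and the event $\hat y\ne y$ are drawn in proportion to the following weights. The index $j$ ranges over $[n]$, so the total weight is $3n$.

| Core dissenters | Weight | Part of that weight on which $\hat y\ne y$ |
|---|---|---|
| $\emptyset$ | $2n$ | $0$ |
| $\{j\}$ | $1-\beta$ | $\epsilon-\eta$ if $j=i$, otherwise $0$ |
| $[n]\setminus\{j\}$ | $\beta$ | $\eta$ if $j\ne i$, otherwise $0$ |

Independently, a uniformly random set of $n$ fillers dissents. Fewer than $2n$ experts dissent in total, so $\hat y$ is the majority vote.

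**Step 2: the dispute error is at most $\eta$.** Expert $a$ can be right while expert $b$ is wrong in two ways. Either $\hat y$ is wrong and only $a$ of the two dissents, or $\hat y$ is right and only $b$ dissents. Denote these weights by $W_{ab}$ and $C_{ab}$. We need $W_{ab}\le\epsilon C_{ab}$. Note that the event $\hat y\ne y$ has total weight at most $n\eta$.

- Both core: if $a=i$, then $W_{ab}=\epsilon$ and $C_{ab}=1$. If $b=i$, then $W_{ab}=0$. Otherwise $W_{ab}=\eta$ and $C_{ab}=1-\eta$.
- Core $a$ and filler $b$: $W_{ab}\le\frac23n\eta$ and $C_{ab}\ge\frac23n$.
- Filler $a$ and core $b$: $W_{ab}\le\epsilon/3$ and $C_{ab}\ge\frac23(n-1)(\beta-\eta)\ge1$ for large $n$.
- Both fillers: $W_{ab}/C_{ab}\le\eta/2$.

**Step 3: regret.** Draw $i$ uniformly. The law of the votes does not depend on $i$, so the past is uninformative. Given the current votes, the probability that $\hat y$ is wrong is $0$, $(\epsilon-\eta)/(n(1-\beta))$ or $1/2$ in the three rows. All three are at most $1/2$. Hence no learner has smaller expected loss than $\hat y$.

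Expert $i$ dissents on weight $1+(n-2)\beta$, and is right on a part $\epsilon-\eta+(n-1)\eta$ of it. Its advantage over $\hat y$ per round is
$$\frac{2(\epsilon-\eta)+2(n-1)\eta-1-(n-2)\beta}{3n}=\frac{-2\Delta-4\eta/n}{3n}.$$
For large $n$, this is at least $|\Delta|/N$. ∎

### Proof for Corollary 1

Fix $i,j$ and let $Z=y\sum_{l\notin\mathcal N_i\cup\mathcal N_j}p_l$. This variable is independent of $(p_i,p_j)$. Its mean is at least $2\sqrt{kN}+2k$, and its variance is at most $kN$. The majority can be wrong or tied only if $Z\le2k$. By Cantelli's inequality, this has probability at most $1/5<\eta^*$. ∎

### Proof for Lemma 1

We may assume $\gamma=(1+\rho)\gamma_n$. Fix $\alpha\in(0,1/4)$ with $(1+\rho)(1-3\alpha)>1+3\alpha$. Put
$$S=n\gamma,\qquad R_0=\frac{(1+\alpha)\ln n}{\pi},\qquad R=\frac{(1+3\alpha)\ln n}{\pi},\qquad\Lambda=\frac SR=\frac{(1+\rho)\ln n}{2(1+3\alpha)}.$$
Implicit constants may depend on $\rho$ and $\alpha$. We define $F$ by a contour integral with two even factors, $K$ and $H$.

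**Step 1: a bounded factor with a zero of order $2n$.** Let $b(h)=(1+\alpha)(\frac12+ih)$ and $E=\{b(h):|h|\le R_0\}$. Let $\sigma$ be the probability measure on $[-R_0,R_0]$ with density proportional to $\operatorname{sech}(\pi h)$. Using the principal logarithm, define
$$Q(\zeta)=(\zeta-b(0))^n\exp\Bigl(n\int\operatorname{Log}\frac{\zeta-b(h)}{\zeta-b(0)}\,d\sigma(h)\Bigr),\qquad K(\zeta)=\frac{(-1)^n\zeta^{2n}}{Q(\zeta)Q(-\zeta)}.$$
The function $Q$ is analytic and zero-free off the segment $E$. Thus $K$ is even and analytic off $E\cup-E$, has a zero of order $2n$ at $0$, and satisfies $K(\infty)=1$. Moreover,
$$\ln|K(\zeta)|=-n\int\ln\bigl|1-b(h)^2/\zeta^2\bigr|\,d\sigma(h).$$

For fixed $\zeta\ne0$, the function $a\mapsto\ln|1-(1+\alpha)^2a^2/\zeta^2|$ is even and subharmonic, grows logarithmically, and vanishes at $0$. The harmonic measure at $0$ of the strip $|\operatorname{Re}a|<1/2$ has density $\frac12\operatorname{sech}(\pi h)$ on each side. Hence
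$$\int_{\mathbb R}\ln\bigl|1-b(h)^2/\zeta^2\bigr|\operatorname{sech}(\pi h)\,dh\ge0.$$
For $|\zeta|\ge1/2$, the range $|h|>R_0$ contributes at most
$$\int_{|h|>R_0}\ln(1+4|b(h)|^2)\operatorname{sech}(\pi h)\,dh=O(e^{-\pi R_0}\ln R_0)=o(1/n).$$
The normalizing constant of $\sigma$ tends to 1. So for large $n$, we have $|K(\zeta)|\le2$ for all $|\zeta|\ge1/2$ off $E\cup-E$.

**Step 2: the window.** Let $q(u)^2=1+1/(u^2-\alpha^4)$ and
$$H(\zeta)=\frac{\cosh(\Lambda q(\zeta/R))}{\cosh\Lambda}.$$
This does not depend on the sign chosen for $q$. It is even and analytic except at $\pm\alpha^2R$. Also $H(\infty)=1$, and
$$|H(\zeta)|\le2\exp\bigl(\Lambda(|\operatorname{Re}q(\zeta/R)|-1)\bigr).$$

**Step 3: the polynomial.** Let
$$D=\{\operatorname{Re}\zeta\ge\tfrac12,\ |\zeta|\le\alpha R\}\cup\{\tfrac12\le\operatorname{Re}\zeta\le1,\ |\operatorname{Im}\zeta|\le R\}.$$
For large $n$, the interior of $D$ contains $E$ and $\alpha^2R$. For $z\in\mathbb R^n$, put
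$$\Pi_z(\zeta)=\prod_{j=1}^n\Bigl(1-\frac{z_j}\zeta\Bigr),\qquad J(z)=\frac1{2\pi i}\oint_{\partial D}\Pi_z(\zeta)K(\zeta)H(\zeta)\frac{d\zeta}\zeta.$$
The zero of $K$ cancels the pole at $0$, so all singularities lie inside $D$ or $-D$. Since $K$ and $H$ are even, the same integral around $-D$ equals $J(-z)$. Integrating over a large circle gives $J(z)+J(-z)=1$. Therefore
$$F=1-2\operatorname{Re}J$$
is an odd multi-affine polynomial.

**Step 4: the error.** Let $z\in[\gamma,1]^n$ and $\zeta\in\partial D$. From $|1-z_j/\zeta|^2=1-z_j(2\operatorname{Re}\zeta-z_j)/|\zeta|^2$, we get
$$|\Pi_z(\zeta)|\le\exp\Bigl(-S\,\frac{\operatorname{Re}\zeta-1/2}{|\zeta|^2}\Bigr)\le1.\tag{5}$$

Write $u=\zeta/R$. On the straight parts of $\partial D$, the point $u$ lies within $1/R$ of the segment $[-i,i]$. On that segment, $q^2$ is real and at most $\alpha^4$, so $|\operatorname{Re}q|\le\alpha^2$. By continuity, $|\operatorname{Re}q|\le\alpha$ on the straight parts for large $n$. There $|\Pi_zH|\le2e^{-(1-\alpha)\Lambda}$.

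On the arc $|u|=\alpha$,
$$|u^2q^2-1|=\Bigl|u^2+\frac{\alpha^4}{u^2-\alpha^4}\Bigr|\le3\alpha^2.$$
So $|q-1/u|\le3\alpha$ for one choice of sign, and $\Lambda|\operatorname{Re}q|\le S\operatorname{Re}\zeta/|\zeta|^2+3\alpha\Lambda$. Since $S/|\zeta|^2=O(1)$ on the arc, (5) gives $|\Pi_zH|=O(e^{-(1-3\alpha)\Lambda})$.

The contour has length $O(\ln n)$ and lies in $|\zeta|\ge1/2$. By the choice of $\alpha$,
$$|F(z)-1|=O\bigl(e^{-(1-3\alpha)\Lambda}\ln n\bigr)=o(n^{-1/2}).$$
Finally, for $z\in\{\pm1\}^n$ we have $|\Pi_z|\le3^n$ and $|H|\le n^{O(1)}$ on the contour. Hence $|F(z)|\le4^n$ for large $n$. ∎

### Proof for Lemma 2

We first prove a growth estimate.

**Lemma 3.** *For every $a>\pi$ there are $r_0,C_a>0$ with the following property. Suppose $U$ is subharmonic on $\mathbb C$ and*
$$U(u)\le W(u):=|u|-|\operatorname{Re}u|+(\operatorname{Im}u)^2\qquad\text{for }|u|\le1/2.$$
*Then, for $0<|u|<r_0$,*
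$$U(u)\le\frac{a|\operatorname{Im}u|}{\ln(1/|u|)}+\frac{C_a|u|}{\ln^2(1/|u|)}.$$

*Proof.* By symmetry, it suffices to treat $u=iw$ with $w=re^{i\varphi}$ and $|\varphi|\le\pi/2$. Put $l=\ln(1/r)$. We use the harmonic functions
$$h_1=\operatorname{Re}\frac w{\operatorname{Log}(1/w)}=r\,\frac{l\cos\varphi-\varphi\sin\varphi}{l^2+\varphi^2},$$
$$h_2=\operatorname{Re}\frac w{\operatorname{Log}^2(1/w)}=r\,\frac{(l^2-\varphi^2)\cos\varphi-2l\varphi\sin\varphi}{(l^2+\varphi^2)^2}.$$
Let $\Omega=\{0<r<r_0,\ \cos\varphi>a/l\}$. Since $a>\pi$, both functions are positive on $\overline\Omega\setminus\{0\}$ when $r_0$ is small.

On the curves $\cos\varphi=a/l$, as $r\to0$,
$$W=(1+o(1))\frac{a^2}2\,\frac r{l^2},\qquad ah_1\ge(1+o(1))\,a\Bigl(a-\frac\pi2\Bigr)\frac r{l^2}.$$
Using $a>\pi$ again, we get $W\le ah_1$ on these curves for small $r_0$. Choose $C'$ so that $W\le C'h_2$ on the boundary arc $r=r_0$. At the origin, $W$, $h_1$ and $h_2$ all tend to $0$. The maximum principle gives
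$$U\le ah_1+C'h_2\le\frac{ar\cos\varphi}l+\frac{C'r}{l^2}\qquad\text{on }\Omega.$$
Where $\cos\varphi\le a/l$, we have directly $U\le W\le2r\cos^2\varphi\le2a^2r/l^2$. ∎

Now suppose that $F$ satisfies both conditions of Lemma 2. Let $P(u)=F(u,\dots,u)$, an odd polynomial. Fix $a>\pi$ and a positive integer $k$ with
$$a(1+1/k)(1-\rho)<\pi.$$

**Step 1: $P$ grows slowly.** Write a complex $u$ as an affine combination of $\gamma$ and $1$, and expand $F$ in each coordinate. Since $|F|\le1$ on $\{\gamma,1\}^n$,
$$|P(u)|\le\Bigl(\frac{|u-\gamma|+|1-u|}{1-\gamma}\Bigr)^n.$$
For $|u|\le1/2$, we have $|1-u|\le1-\operatorname{Re}u+(\operatorname{Im}u)^2$. Hence $\frac1n\ln|P|-3\gamma\le W$ on the right half of this disc. Oddness gives the same bound on the left half.

Set $r=\gamma\ln^2n$. Lemma 3 yields
$$\ln|P(u)|\le\tau|\operatorname{Im}u|+O(\ln^2n)\quad\text{for }|u|\le2r,\qquad\tau=\frac{an}{\ln(1/(2r))}=(1+o(1))\frac{an}{\ln n}.\tag{6}$$

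**Step 2: a difference of $P$.** Let $G(u)=P(u+\gamma/k)-P(u)$ and $\gamma'=(1+1/k)\gamma$. We record three facts.

- For real $u$ with $\gamma'\le|u|\le r$, the hypothesis and oddness give $|G(u)|\le12r\sqrt n=:e^{-\Lambda}$. Here $\Lambda=(\frac12-o(1))\ln n$.
- On the circle $|u|=r$, (6) gives $\ln|G|\le\tau|\operatorname{Im}u|+M$ for some $0\le M=O(\ln^2n)$.
- Since $P(\gamma)-P(0)\ge1/2$, telescoping gives a point $u_0\in[0,\gamma]$ with $G(u_0)\ge1/(2k)$.

**Step 3: the contradiction.** Remove the two real slits $|u|\ge\gamma'$ from the disc $|u|<r$. The function $\psi(u)=\operatorname{Re}\sqrt{\gamma'^2-u^2}$ is harmonic on the remaining domain and vanishes on the slits. It satisfies $\psi\ge|\operatorname{Im}u|$, because
$$2\psi^2=|\gamma'^2-u^2|+\gamma'^2-\operatorname{Re}u^2\ge|u|^2-\operatorname{Re}u^2.$$
Consequently, the harmonic function $\omega=\operatorname{Re}(u^2)/r^2+2\psi/r$ is at least $1$ on the circle. It is also nonnegative on the slits. By the maximum principle,
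$$\ln|G|\le-\Lambda+\tau\psi+(M+\Lambda)\,\omega.$$
At $u_0$, we have $\psi\le\gamma'$ and $\omega=O(1/\ln^2n)$. Thus $\Lambda\le\tau\gamma'+O(1)$. Dividing by $\ln n$ gives
$$\frac12\le\frac{a(1+1/k)(1-\rho)}{2\pi}+o(1),$$
which is false for large $n$. ∎

### Proof for Theorem 3(b)

The majority of $k$ independent votes, with $k$ odd and all edges at least $z$, has edge at least $c_0\min(1,z\sqrt k)$ for a universal $c_0>0$. Indeed, its edge increases with each individual edge. For equal edges $z\le k^{-1/2}$, its derivative is
$$k\binom{k-1}{(k-1)/2}\Bigl(\frac{1-z^2}4\Bigr)^{(k-1)/2}\ge c_0\sqrt k.$$

Suppose that for each pair $\{i,j\}$ we can form an odd number $n$ of independent votes from the other experts, all with edge at least $(1+\rho')\gamma_n$. Here $\rho'>0$ is fixed and $n$ is large. Let $v_{ij}$ be their majority, and let $s_{ij}$ be the polynomial of Lemma 1 evaluated at them. These votes are independent of $(p_i,p_j)$, so the arbiter is $(4n^{-1/2},\,n^{-1/2},\,4^n)$-dispute calibrated. Its margin is $n^{-1/2}$. Theorem 1 gives
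$$\sup_TR_T\le e^{O(n)}\ln(N/\delta).\tag{7}$$

Let $n'$ be the least odd integer above $C_1(1+m)\ln^4(2+m)$, where $C_1$ is a large universal constant. There are two cases.

If $n'>N-2$, use the other experts directly, with odd $n\in\{N-3,N-2\}$ and $\rho'=\rho/2$. Since $n\le n'$, (7) gives the claim.

Otherwise, form $n'$ disjoint groups of odd size $k\ge N/(4n')$ from the other experts, and use the group majorities as votes. Their edges are at least $\tilde\gamma=c_0\min(1,\gamma\sqrt k)$. For $C_1$ large enough,
$$n'\tilde\gamma\ge c_0\min\bigl(n',\tfrac12\sqrt{n'/m}\bigr)\ge\ln^2n'.$$
So (7) applies with $n=n'$ and $\rho'=1$. ∎

### Proof for Theorem 3(a) and (c)

Let $n=N-2$. For a finite nonnegative measure $\mu$ on $[\gamma,1]^n$, write $|\mu|$ for its mass and $O_\mu=\int O_z\,d\mu(z)$.

**Lemma 4.** *Let $\gamma\le1/2$ and $|\mu|+|\nu|=1$. Every learner has, on one of two fixed $\gamma$-crowds,*
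$$\mathbb ER_T\ge\frac T8\Bigl(|\mu|-|\nu|-\tfrac12\|O_\mu+O_\nu\|_1\Bigr)-T^2\|O_\mu-O_\nu\|_1.$$

*Proof.* Rounds are i.i.d., with $y$ uniform. In world A, nature draws the edges $z$ of experts $3,\dots,N$ from $\mu+\nu$. Experts 1 and 2 receive edges $(1,\frac12)$ if the draw came from $\mu$, and $(\frac12,1)$ if it came from $\nu$. World B exchanges experts 1 and 2. In each world, one of these two experts has error probability $|\nu|/4$.

When $p_1=p_2$, both are right, and this part of the law of the votes is the same in the two worlds. When $p_1\ne p_2$, the observation consists of $\xi=(p_1p_j)_{j\ge3}$ and an independent uniform sign $p_1$. On this event, $\xi$ has sub-probability law
$$\tfrac14\Bigl(\int P_z\,d\mu+\int P_{-z}\,d\nu\Bigr)$$
in world A, and the same with $\mu,\nu$ exchanged in world B. The laws of the observed histories are therefore within $T\|O_\mu-O_\nu\|_1$ in total variation.

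First suppose the history has the same law in both worlds, and average over the worlds. On disagreements, $\xi$ has sub-probability law $\frac18\int P_z\,d(\mu+\nu)$ when expert 1 is right. It has law $\frac18\int P_{-z}\,d(\mu+\nu)$ when expert 2 is right. Any rule errs with probability at least the overlap of these two measures, which is
$$\tfrac18\bigl(1-\tfrac12\|O_\mu+O_\nu\|_1\bigr).$$
Using the true history laws changes this by at most their total variation distance. Subtract $|\nu|/4$ and sum over rounds. ∎

**Part (a).** Raising $\gamma$ only restricts nature, so we may assume $\gamma=(1-\rho)\gamma_n$. Consider the following linear constraints on an odd multi-affine $F$:
$$1-\|O_z\|_1\le F(z)\le1\qquad\text{for all }z\in[\gamma,1]^n.$$
Since $\|O_z\|_1\le2$, they imply $|F|\le1$ on the cube. By (3) and Lemma 2, they are infeasible.

The constraints at the vertices of the cube already confine $F$ to a compact set. Hence some finite subfamily is infeasible. Farkas' lemma gives finitely supported measures $\mu,\nu\ge0$ such that
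$$\int F\,d\mu=\int F\,d\nu\ \text{ for all odd multi-affine }F,\qquad\int(1-\|O_z\|_1)\,d\mu>|\nu|.$$
Rescale so that $|\mu|+|\nu|=1$. For each $x$, the map $z\mapsto O_z(x)$ is odd and multi-affine, so $O_\mu=O_\nu$. Therefore
$$\tfrac12\|O_\mu+O_\nu\|_1=\|O_\mu\|_1\le\int\|O_z\|_1\,d\mu<|\mu|-|\nu|.$$
Lemma 4 now gives linear regret. ∎

**Part (c).** Let $d=\lfloor m/700\rfloor\ge1$ and $u_1=8d\gamma$. Since $\gamma\ge1/N$, we have $u_1\le1$.

Let $P$ be an odd polynomial of degree at most $d$, and let $M=\max_{[0,u_1]}|P|$. Bernstein's inequality, $|P'(u)|\le dM/\sqrt{u_1^2-u^2}$, gives $|P|\le M/4$ on $[0,\gamma]$. Hence $|P(\gamma)|\le\frac14\max_{[\gamma,u_1]}|P|$. By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[\gamma,u_1]$, with $|\sigma^+|+|\sigma^-|\le1/4$, such that $P(\gamma)=\int P\,d\sigma$ for all such $P$.

Place $\mu=\delta_\gamma+\sigma^-$ and $\nu=\sigma^+$ on the diagonal of the cube, where $\delta_\gamma$ is a unit point mass. The odd moments of $\mu$ and $\nu$ agree up to degree $d$. Expanding the product laws gives
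$$O_{u\mathbf 1}(x)=2^{1-n}\sum_{A\subseteq[n],\ |A|\text{ odd}}u^{|A|}\prod_{j\in A}x_j.$$
We have $enu_1^2/d\le1/4$. Cauchy-Schwarz and Parseval therefore give
$$\|O_\mu-O_\nu\|_1^2\le\frac{25}4\sum_{k>d}\binom nku_1^{2k}\le\frac{25}4\sum_{k>d}4^{-k}\le4^{1-d}.$$
By (3), for $m\ge36$,
$$|\mu|-|\nu|-\tfrac12\|O_\mu+O_\nu\|_1\ge1-2|\sigma^+|-\tfrac32\gamma\sqrt n\ge\tfrac14.$$
Divide both measures by $|\mu|+|\nu|\in[1,5/4]$. Lemma 4 gives $\mathbb ER_T\ge T/40-2^{1-d}T^2$. At $T=\lfloor2^d/160\rfloor$, this is at least $T/80$. For a large universal $C$ and $m\ge C$, it exceeds $e^{m/C}$. ∎

### Proof for Proposition 1

Let the outcomes be independent and uniform. One expert, chosen uniformly at the start, is always right. All others have edge $\gamma$. The regret then equals the learner's number of mistakes.

Given the past votes and outcomes, the perfect expert is uniform on the set $Z$ of experts that have made no mistake. For each $t\le\frac12\log_2N$, we have $|Z|\ge\sqrt N/2$ with probability $1-o(1)$, uniformly in $t$.

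The conditional law of $\xi=(y_tp_j(t))_j$ has density $|Z|^{-1}\sum_{j\in Z}(1+\xi_j)/(1+\gamma)$ with respect to $P_{\gamma\mathbf 1}$. This density has variance at most $1/|Z|$, so the two laws are within $|Z|^{-1/2}$ in total variation.

Up to $o(1)$, predicting $y_t$ is thus as hard as testing $P_{\gamma\mathbf 1}$ against $P_{-\gamma\mathbf 1}$. The error of any such test is at least a quarter of the squared Hellinger affinity, which is
$$\tfrac14(1-\gamma^2)^N=\tfrac14e^{-A^2}-o(1).$$
Sum over $t\le\frac12\log_2N$, and fix the choice of perfect expert that is worst for the learner. ∎
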